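# Non-uniform Attention Costs FedACS a Factor $1/\epsilon$: Tight Bounds for Fixed Scores and Stable Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

FedACS (Chen, Li and Shen, 2023) trains personalized models by alternating similarity-weighted server steps with local gradient steps. Its analysis gives $O(\epsilon^{-4})$ rounds to reach an $\epsilon$-stationary point. We determine how far stable step sizes can improve this bound for every connected graph of fixed, symmetric, nonnegative similarity scores.

Let $L$, $B$ and $\Delta$ bound the smoothness, the gradients and the initial gap, and let $\sigma$ be the spread of the positive eigenvalues of the regularizer. For small $\epsilon$, and $L$ at least a constant times the largest eigenvalue, the optimal number of rounds is
$$\Theta(\Delta L/\epsilon^2+\Delta B\sigma/\epsilon^3).$$
The constants depend on the number of clients, the condition number of the graph and the stability margin. Since $\sigma=0$ only for uniform scores, any non-uniform attention raises the exponent from two to three.

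One three-dimensional instance defeats all stable step sizes, even those chosen with hindsight, and the $\epsilon^{-3}$ term survives unlimited local steps. The stability condition cannot be dropped: sufficiently long server steps restore the exponent two.

## 1 Introduction

Federated learning lets clients train models together without pooling their data. When the clients' distributions differ, one shared model may serve many of them poorly. Personalized federated learning therefore keeps a model for each client, often with a penalty that draws similar clients together.

FedAMP (Huang et al., 2021) and FedACS (Chen et al., 2023) both take a gradient step on such a penalty at the server and send each client an intermediate model. FedAMP uses that model as the center of a proximal term. FedACS uses it as the starting point of a plain gradient step, which Chen et al. argue is better suited to scarce data. Both analyses give $O(\epsilon^{-4})$ rounds for smooth nonconvex losses, so they do not distinguish the two designs.

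Some improvement is already known. FedACS is an incremental gradient method with two components. Under bounded component gradients, tuned constant steps give such methods $O(\epsilon^{-3})$ iterations (Mishchenko et al., 2020; Koloskova et al., 2024). The obstacle to going further is a bias proportional to the step size, which Nassif et al. (2020) computed for the same recursion with strongly convex losses. However, FedACS has two step-size sequences, and one might be tuned to cancel the bias of the other.

The lower bounds we know do not exclude this. Those for shuffling methods use constant steps under convexity or the Polyak–Łojasiewicz condition (Safran and Shamir, 2020; Cha et al., 2023). The splitting bound of Li (2026) also uses constant steps. Koloskova et al. (2020) treat strongly convex consensus with a fixed mixing matrix. A recent survey lists no reshuffling-specific lower bound for general nonconvex minimization (arXiv:2612.42798, Table 9). Moreover, a hard finite sum need not consist of a separable loss and a prescribed graph penalty.

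**Table 1.** Rounds needed for gradient norm $\epsilon$. Section 2 gives the notation, the hypotheses and the dependence of the constants.

| Method | Rounds | Source |
|---|---|---|
| FedACS, original steps | $O(\epsilon^{-4})$ | Chen et al. (2023) |
| Incremental gradient, tuned step | $O(\Delta L\epsilon^{-2}+\Delta BL\epsilon^{-3})$ | Mishchenko et al. (2020) |
| FedACS, best stable steps | $\Theta(\Delta L\epsilon^{-2}+\Delta B\sigma\epsilon^{-3})$ | Theorems 1 and 2 |
| Same, unlimited local steps | $\Omega(\Delta B\sigma\epsilon^{-3})$ | Theorem 1 |
| Server steps above $2/\mu_{\min}$ allowed | $O(\Delta L\epsilon^{-2})$ | Theorem 3 |
| FedAMP, constant step | $O(\Delta L\epsilon^{-2})$ | Standard; Section 2.3 |

In this paper, we show that on a connected graph with fixed scores, stable step sizes can cancel the bias in the worst case exactly when the scores are uniform. Our main result is a lower bound for each such graph, valid for small $\epsilon$ and sufficiently large $L$. Its instance is fixed before the step sizes are chosen. We match it with constant steps and show that the stability threshold is sharp. We also rule out linear convergence with stable steps and non-uniform scores for some strongly convex losses.

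## 2 Personalized Federated Learning

### 2.1 Formulation

There are $n\ge2$ clients with models $W=[w_1,\dots,w_n]\in\mathbb R^{d\times n}$. The objective of Chen et al. is
$$\mathcal F_\lambda(W)=\mathcal F(W)+\lambda\sum_{i,j}s_{ij}\|w_i-w_j\|^2,\qquad \mathcal F(W)=\sum_iF_i(w_i).$$
As in their convergence proof, the regularizer is one fixed function, all clients participate, and gradients are exact. We take the scores $S=(s_{ij})$ to be fixed, symmetric and nonnegative, with a connected graph. We do not analyze the variant that recomputes and thresholds cosine scores in every round.

Put $M=4\lambda(\operatorname{diag}(S\mathbf 1)-S)$. In the Frobenius inner product and norm,
$$\mathcal F_\lambda(W)=\mathcal F(W)+\tfrac12\langle W,WM\rangle,\qquad \nabla\mathcal F_\lambda(W)=\nabla\mathcal F(W)+WM.$$
Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest positive eigenvalues of $M$, and let
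$$\sigma=\mu_{\max}-\mu_{\min}.$$
Then $\sigma=0$ exactly when $M$ is a multiple of $I-\mathbf 1\mathbf 1^\top/n$, that is, when all off-diagonal scores are equal.

The two updates of FedACS are
$$\text{server step: }W\leftarrow W(I-\alpha M),\qquad \text{local step: }W\leftarrow W-\beta\nabla\mathcal F(W).$$
Our $\alpha$ is $\alpha_k/\lambda$ in the notation of Chen et al. Round $k$ applies a server step to $W^{k-1}$, giving $U^k$, and then a local step, giving $W^k$.

A *run* is any sequence of these steps, in any order, with nonnegative step sizes shared by all clients. The order and the sizes may depend on complete knowledge of the losses.

### 2.2 Our proposed construction

The hard instance has three coordinates per client. Two of them record the bias, and the third makes progress only while the recorded bias is small.

The first two rows of $W$ follow eigenvectors of $M$. After rescaling, their eigenvalues are $1$ and $\gamma\ge1$, and their amplitudes $(u_1,u_2)$ have equilibrium $(1,1)$. The exact gradient flow of the penalty preserves the curve $u_2=u_1^\gamma$. A server step with $\gamma\alpha\le1$ always errs on the same side of this curve, because
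$$(1-\alpha)^\gamma-(1-\gamma\alpha)\ge\tfrac12(\gamma-1)\alpha^2\qquad(0\le\alpha\le1).\tag{1}$$
We choose convex losses whose local steps cannot produce an error of the opposite sign. As a result, within $K$ server steps, the local steps taken $q$-close to equilibrium have total size $O(1+qK/(\gamma-1))$.

In the third coordinate, one client has a long slope of order $\epsilon$. When its first two coordinates leave a small neighborhood of equilibrium, the slope turns into a staircase with wide flat parts. Reaching the bottom requires local steps of total size $\Omega(\Delta/\epsilon^2)$ inside that neighborhood. Taking $q$ of order $\epsilon/B$ gives the bound.

A splitting error of fixed sign also underlies the order barrier for exponential splitting with positive coefficients (Sheng, 1989). That barrier is a local statement about a fixed scheme. Here we need a potential that controls arbitrary sequences of steps, including long excursions from equilibrium.

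### 2.3 Relation to FedAMP

After the server step, FedAMP sets
$$W^k=\arg\min_W\ \mathcal F(W)+\frac1{2\alpha}\|W-U^k\|^2.$$
This is the proximal gradient method for $\mathcal F_\lambda$. Suppose that $\nabla\mathcal F$ is $L$-Lipschitz, $L\ge\mu_{\max}$ and $\alpha=1/(2L)$. Each local problem then has condition number at most three. The standard analysis (Lemma 5) gives gradient norm $\epsilon$ within $\lceil18\Delta L/\epsilon^2\rceil$ rounds.

Theorem 1 therefore separates the two designs for non-uniform scores. With stable steps, using the intermediate model only as an initialization costs a factor of order $1/\epsilon$ in communication, however many local steps follow. This comparison concerns optimization, not statistical accuracy.

### 2.4 Convergence analysis of FedACS

**Definition 1.** A point $W$ is an *$\epsilon$-FOSP* (first-order stationary point) if $\|\nabla\mathcal F_\lambda(W)\|\le\epsilon$.

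**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $\|\nabla\mathcal F\|\le B$ everywhere. The initial point satisfies $\|W^0M\|\le B$ and $\mathcal F_\lambda(W^0)-\inf\mathcal F_\lambda\le\Delta$.

**Definition 2.** For $\theta\in(0,1)$, a run is *$\theta$-stable* if all its steps satisfy $\alpha\le(2-\theta)/\mu_{\max}$ and $\beta\le2/L$.

Up to the margin $\theta$, this permits every nonexpansive server step.

**Theorem 1.** *Fix $n\ge2$, $\kappa\ge1$ and $\theta\in(0,1)$. There are $c,C>0$, depending only on these numbers, with the following property. Suppose that*
$$\mu_{\max}\le\kappa\mu_{\min},\qquad L\ge C\mu_{\max},\qquad 0<\epsilon\le c\min\{B,\Delta\mu_{\min}/B\}.$$
*Then there is an instance with $d=3$ satisfying Assumption 1 on which every $\theta$-stable run has $\|\nabla\mathcal F_\lambda(W)\|>\epsilon$ and $\|WM\|\le B$ until it has made both*
$$\text{at least }\ \frac{c\,\Delta B\sigma}{\epsilon^3}\ \text{ server steps}\qquad\text{and}\qquad\text{at least }\ \frac{c\,\Delta L}{\epsilon^2}\ \text{ local steps}.$$

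The bound on $\|WM\|$ shows that the bounded-gradient assumption of Chen et al. holds throughout this period.

**Theorem 2.** *Let Assumption 1 hold, and let $0<\epsilon\le\min\{B,\Delta\mu_{\min}/B\}$. Run FedACS with $U^1=W^0$ and then with the constant steps*
$$\beta=\frac1{\max\{2L,\ 3\sigma B/\epsilon\}},\qquad \alpha=\frac{\beta}{1+\beta\mu_{\min}}.$$
*The run is $\theta$-stable for every $\theta\in(0,1)$. One of $U^2,\dots,U^{K+1}$ is an $\epsilon$-FOSP whenever*
$$K\ge144\,\Delta L/\epsilon^2+216\,\Delta B\sigma/\epsilon^3.$$

**Theorem 3.** *Let $\bar\alpha>2/\mu_{\min}$. There is $N=N(M,\bar\alpha)$ such that, under Assumption 1, a predetermined run with $\alpha\le\bar\alpha$ and $\beta=1/(2L)$ visits an $\epsilon$-FOSP within $N\lceil18\Delta L/\epsilon^2\rceil$ server steps. It uses one local step per $N$ server steps.*

**Theorem 4.** *With constants as in Theorem 1, let $\mu_{\max}\le\kappa\mu_{\min}$ and $L\ge C\mu_{\max}$. There are $\mu_{\min}$-strongly convex losses on $\mathbb R^2$ with $L$-Lipschitz gradients such that $\mathcal F_\lambda$ has a minimizer $W^*\ne0$ and the following holds. For every $0<\epsilon\le c\mu_{\min}\|W^*\|$, each $\theta$-stable run from $W^0=0$ needs at least $c\sigma\|W^*\|/\epsilon$ server steps to reach an $\epsilon$-FOSP.*

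**Remark.** Theorems 1 and 2 match in $\Delta$, $L$, $B$, $\sigma$ and $\epsilon$, when intermediate models count as outputs. The upper bounds read server steps as proximal steps. Viewing a mixing iteration as descent on a modified objective is a known device (Yuan et al., 2016). Proximal steps on graph penalties appear in Wang et al. (2018), and on the uniform penalty in Hanzely et al. (2020). All proofs are in the appendix.

## 3 Examples

### 3.1 Two groups of clients

Split an even number $n\ge4$ of clients into two equal groups. Give pairs within a group the score $s_{\rm in}$, and other pairs the score $s_{\rm out}\in[s_{\rm in}/3,s_{\rm in}]$. The positive eigenvalues of $M$ are $4\lambda ns_{\rm out}$ and $2\lambda n(s_{\rm in}+s_{\rm out})$, so we may take $\kappa=2$. In the range of Theorem 1, the best stable schedule takes
$$\Theta\!\left(\frac{\Delta L}{\epsilon^2}+\frac{\lambda(s_{\rm in}-s_{\rm out})\Delta B}{\epsilon^3}\right)$$
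rounds, for fixed $n$ and $\theta$. The extra cost is proportional to the preference for one's own group.

### 3.2 Ablation of the stability condition

In the same example, let $1<s_{\rm in}/s_{\rm out}<1+\theta$. Then $\sigma>0$ and $(2+\theta)/\mu_{\max}>2/\mu_{\min}$. Server steps up to $(2-\theta)/\mu_{\max}$ require $\Omega(\epsilon^{-3})$ rounds by Theorem 1. Server steps up to $(2+\theta)/\mu_{\max}$ achieve $O(\epsilon^{-2})$ by Theorem 3. Hence the constant $2$ in the server-step condition cannot be increased.

## 4 Conclusion

For fixed scores on a connected graph, and in the parameter range of Theorem 1, stable step sizes improve the exponent of FedACS from four to exactly three. The only exception is uniform attention, where the exponent is two. We have not optimized the dependence on $n$, $\kappa$ and $\theta$. The regime $L<C\mu_{\max}$, client-specific step sizes and changing scores are not covered.

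# Appendix

## A Missing Proofs

### A.1 Proof of Theorem 1

#### Normalization

**Lemma 1.** *There are unit eigenvectors $v_1,v_2$ of $M$, possibly equal, and a client $i$ such that $|v_1(i)|,|v_2(i)|\ge n^{-2}$ and the eigenvalues satisfy $\mu_1>0$ and $\mu_2-\mu_1\ge\sigma/2$.*

*Proof.* Take an orthonormal eigenbasis of $\mathbf 1^\perp$ containing vectors $v_{\min},v_{\max}$ for the extreme eigenvalues. Choose $i,j$ with $|v_{\min}(i)|,|v_{\max}(j)|\ge n^{-1/2}$. If $i=j$, we are done.

Otherwise, the sum of $v(i)v(j)$ over the basis is $-1/n$. Some basis vector therefore has $|v(i)v(j)|\ge n^{-2}$, so both entries have absolute value at least $n^{-2}$. Its eigenvalue is at least $\sigma/2$ away from $\mu_{\min}$ or from $\mu_{\max}$. Use $(v_{\min},v)$ at client $i$ in the first case, and $(v,v_{\max})$ at client $j$ in the second. ∎

Call this client $1$, and regard $v_1,v_2$ as row vectors. Divide the objective and $L,B,\Delta,\epsilon$ by $\mu_1$, and multiply all step sizes by $\mu_1$. This changes neither the iterates nor the statement. The two eigenvalues become $1$ and $\gamma$, with
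$$1/\kappa\le\mu_{\min}\le1\le\gamma\le\mu_{\max}\le\kappa,\qquad \gamma-1\ge\sigma/2.$$

#### A two-dimensional reference system

Let $D\ge8\kappa/\theta$ be a large constant depending only on $\kappa,\theta$, fixed in (3) below. Set $C=2D^2$, so that stable runs have $\beta\le D^{-2}$. Put $h=D-\gamma+1\in[D/2,D]$. Writing $e=u-1$, define
$$p_1(u)=1-De+\tfrac18D^2e^2\quad(-3\le e\le2/D),\qquad p_2(u)=\gamma-he.$$
Extend $p_1$ to a $C^1$ function that is affine on either side of this interval. Both functions have slopes in $[-D^2,-1]$. Their zeros $\bar u_1,\bar u_2$ lie in $(1,1+\theta/4]$.

A stable run drives the following system:
$$\text{server: }(u_1,u_2)\leftarrow((1-\alpha)u_1,(1-\gamma\alpha)u_2),\qquad \text{local: }u_a\leftarrow u_a+\beta p_a(u_a).$$
We start it at $(1,1)$ or at $(0,0)$. Each local map is nondecreasing and fixes $\bar u_a$, and $p_a\ge0$ below $\bar u_a$. Hence $|u_a|\le\bar u_a$ throughout, and local steps never decrease $u_a$.

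A state is *$q$-close* if $|u_a-1|\le q$ for $a=1,2$. The *close time* of a stretch of steps is the sum of $\beta$ over its local steps taken from $q$-close states.

**Lemma 2.** *Let $0<q\le q_0:=\theta/(128\kappa D)$. There is $C_0=C_0(\kappa,\theta)$ such that:*

*(a) A local step from a $q$-close state raises $u_1$ by at least $\beta/2$. Every stretch has close time at most $8+4\sum\alpha$, where the sum is over its server steps.*

*(b) If $\gamma>1$, a run from $(1,1)$ with $K$ server steps has close time at most $1+C_0qK/(\gamma-1)$.*

*(c) A run from $(0,0)$ needs at least $(\gamma-1)/(C_0q)$ server steps to reach a $q$-close state.*

*Proof.* At a close state, $p_1(u_1)\ge1-Dq\ge1/2$. A server step lowers $u_1$ by at most $2\alpha$, and $u_1$ stays in $[-2,2]$. This proves (a). For the rest we may assume $\gamma>1$.

*The barrier.* Let $u_0=1-\theta/(8\kappa)$, and define
$$b(u)=\begin{cases}u^\gamma,&u\ge u_0,\\ u_0^\gamma+\theta(u-u_0)/24,&u<u_0.\end{cases}$$
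Write $b'$ for the right derivative. Since $u_0^\gamma\ge1-\theta/8$, the function $b$ is convex, with $b\ge1-\theta/4$ and $b'\ge\theta/24$ on $[-2,2]$.

For $u>0$ we have $ub'(u)\le\gamma b(u)$, so $b(u)/u^\gamma$ is nonincreasing. Using the monotonicity of $b$ when $u\le0$, we obtain
$$b(tu)\ge t^\gamma b(u)\qquad(0\le t\le1,\ |u|\le2).\tag{2}$$

On $[-2,2]$,
$$b(u)=1+\gamma e+O(e^2),\qquad b'(u)=\gamma+\gamma(\gamma-1)e+O(e^2),$$
with constants depending only on $\kappa,\theta$. For $u\ge u_0$ this is Taylor's theorem, and for $u<u_0$ it follows from $|e|\ge\theta/(8\kappa)$.

In $p_1b'-p_2(b)$ the constant terms cancel. So do the linear terms, because $\gamma-1-D+h=0$. Thus, for $D$ large enough,
$$p_1(u)b'(u)-p_2(b(u))\ge\left(\frac{\theta D^2}{192}-O(D)\right)e^2\ge0\qquad(|u|\le\bar u_1).\tag{3}$$
On the same interval,
$$he+p_1(u)=1-(\gamma-1)e+\tfrac18D^2e^2\ge1-2\kappa^2/D^2\ge\tfrac12.\tag{4}$$

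*The potential.* Set $Z_*=8\kappa q$ and $\tau=2hZ_*$, so that $Z_*\le\tau\le\theta/8$. Define
$$Z=b(u_1)-u_2+\tau(u_1-1),\qquad V=\min\{Z,Z_*\}.$$
At a close state, $Z\le2\kappa q+q+q\le Z_*/2$. A superscript $+$ will denote the value after one step.

*Local steps.* Convexity of $b$, followed by (3) and (4), gives
$$\begin{aligned}Z^+&\ge Z+\beta\big[p_2(b(u_1))-p_2(u_2)+\tau p_1(u_1)\big]\\&=(1-\beta h)Z+\beta\tau\big[h(u_1-1)+p_1(u_1)\big]\\&\ge(1-\beta h)Z+\beta hZ_*.\end{aligned}$$
Since $\beta h\le1$, we get $V^+\ge V+\beta h(Z_*-V)$. So a local step never decreases $V$, and from a close state it increases $V$ by at least $\beta hZ_*/2$.

*Server steps with $\gamma\alpha\le1$.* Inequality (1) holds because its left side vanishes at $0$ and has derivative
$$\gamma\big(1-(1-\alpha)^{\gamma-1}\big)\ge\gamma\big(1-\exp(-(\gamma-1)\alpha)\big)\ge\frac{\gamma(\gamma-1)\alpha}{1+(\gamma-1)\alpha}\ge(\gamma-1)\alpha.$$
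By (1), (2) and $b\ge1/2$,
$$\begin{aligned}Z^+-(1-\gamma\alpha)Z&=b((1-\alpha)u_1)-(1-\gamma\alpha)b(u_1)+\tau\alpha\big((\gamma-1)u_1-\gamma\big)\\&\ge\tfrac14(\gamma-1)\alpha^2-3\kappa\tau\alpha.\end{aligned}$$
Also $(1-\gamma\alpha)Z\ge(1-\gamma\alpha)V\ge V-\kappa\tau\alpha$. Minimizing the resulting quadratic in $\alpha$ yields
$$V^+\ge V-\frac{16\kappa^2\tau^2}{\gamma-1}.\tag{5}$$

*Server steps with $1<\gamma\alpha\le2-\theta$.* Here $|u_2^+|\le(1-\theta)(1+\theta/4)$. Therefore
$$Z^+\ge1-\theta/4-(1-\theta)(1+\theta/4)-3\tau\ge\theta/8\ge Z_*,$$
and (5) holds again.

*Summation.* From $(1,1)$, the potential starts at $0$ and never exceeds $Z_*$. The close time is therefore at most
$$\frac{2}{hZ_*}\left(Z_*+\frac{16\kappa^2\tau^2K}{\gamma-1}\right).$$
Since $h\ge2$ and $\tau=2hZ_*=16\kappa hq$, this proves (b).

From $(0,0)$, we have $Z=b(0)-\tau\ge Z_*$. Reaching a close state requires $V$ to fall by at least $Z_*/2$, so (5) proves (c). ∎

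#### The instance

Put $\nu=\theta/(2\kappa)$. Fix $\rho=\rho(n,\kappa,\theta)$ such that
$$\rho\ge192\sqrt n,\qquad \rho\ge4+2/\nu,\qquad 6\sqrt n\,\exp\!\big(-\nu(\rho^2/16-3)\big)\le1.\tag{6}$$
Define
$$g=2\sqrt n\,\epsilon,\quad r=2\rho g,\quad \ell=\rho^2g,\quad X=\frac{\Delta}{2g},\quad A=\frac{B}{16D^2\sqrt n},\quad q=\frac{3n^2\ell}{A}.$$
The hypothesis gives $\epsilon\le cB$ and $\epsilon^2\le c^2\Delta$. For small $c$ we thus have $q\le q_0$ and $\ell\le X/2$. In particular, $\ell\le A/12$.

Write $Y$ for the first two rows of $W$ and $x$ for the third.

*The first two coordinates.* For $a=1,2$, define $\psi_{a,i}:\mathbb R\to\mathbb R$, up to a constant, by
$$\psi_{a,i}'(t)=\begin{cases}-Av_a(i)\,p_a\!\big(t/(Av_a(i))\big),&v_a(i)\ne0,\\ t,&v_a(i)=0.\end{cases}$$
Then $1\le\psi_{a,i}''\le D^2$. Since $0<p_a(0)\le2D^2$, we have $|\psi_{a,i}'|\le4D^2A$ on $[-2A,2A]$. Obtain $\phi_{a,i}$ by clipping this derivative to $[-4D^2A,4D^2A]$. It is convex, and its derivative is unchanged on $[-2A,2A]$.

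Let $Y(u)$ have rows $Au_1v_1$ and $Au_2v_2$. For the losses $\phi_{a,i}$ alone, both kinds of step map $Y(u)$ to $Y(u^+)$, where $u$ follows the reference system. The function
$$G(Y)=\sum_{a,i}\phi_{a,i}(Y_{ai})+\tfrac12\langle Y,YM\rangle$$
is convex, and it is $1$-strongly convex on $[-2A,2A]^{2\times n}$. It is minimized at $Y^*=Y(1,1)$, because $p_1(1)=1$ and $p_2(1)=\gamma$.

*The third coordinate.* Let $t^*\in\mathbb R^2$ be the first column of $Y^*$. We use three auxiliary functions.

- The cutoff $\chi(t)$ is $0$ for $\|t-t^*\|\le\ell$ and $1$ for $\|t-t^*\|\ge2\ell$. In between it is $3\xi^2-2\xi^3$, where $\xi=\|t-t^*\|/\ell-1$. Its gradient has norm at most $2/\ell$ and is $(6/\ell^2)$-Lipschitz.
- The function $\omega$ vanishes outside the *ramps* $(j\ell-r,j\ell)$, $j\in\mathbb Z$. On each ramp its graph is a symmetric triangle of height $\rho$. It has mean $1$ and is $(1/g)$-Lipschitz. Thus $P(x_1)=\int_0^{x_1}(\omega-1)$ is periodic, with $|P|\le\ell$.
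- The function $\Lambda$ has $\Lambda(0)=0$. Its derivative is $1$ up to $X$, falls linearly to $0$ on $[X,X+g]$, and is $0$ afterward.

Set
$$H(t,x_1)=-g\big[\Lambda(x_1)+\chi(t)P(x_1)\big].$$
Then $\|\nabla_tH\|\le2g$ and $|\partial_{x_1}H|\le r$. Moreover,
$$-\partial_{x_1}H=g(1-\chi)+g\chi\,\omega(x_1)\qquad(x_1\le X).\tag{7}$$
The gradient of $H$ is locally Lipschitz. The $x_1x_1$, $x_1t$ and $tt$ blocks of its derivative have norms at most $2$, $2/\rho$ and $6/\rho^2$ almost everywhere. So $\nabla H$ is $3$-Lipschitz.

The losses are
$$F_i(w)=\phi_{1,i}(w(1))+\phi_{2,i}(w(2))+\mathbb 1_{\{i=1\}}H(w),$$
and $W^0$ has $Y=Y^*$ and $x=0$.

We check Assumption 1. The gradients are Lipschitz with constant $D^2+3\le L$, and
$$\|\nabla\mathcal F\|\le4D^2A\sqrt{2n}+2g+r\le B,\qquad \|W^0M\|\le\sqrt2\,\kappa A\le B.$$
At $W^0$, the function $G$ is minimal, while $H$ and the penalty on $x$ vanish. The initial gap is therefore at most $g(X+g+\ell)\le2gX=\Delta$.

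#### Behavior of a stable run

Fix a stable run, and drive the reference system from $(1,1)$ with the same steps. From now on, $\chi$ is evaluated at the first column of $Y$.

**Lemma 3.** *At every iterate, $\|Y-Y(u)\|\le2g$. If $\chi<1$, then $u$ is $q$-close. If $x_1\le X$, then $\|\nabla\mathcal F_\lambda(W)\|>\epsilon$.*

*Proof.* We prove the first claim by induction. Server steps do not increase the error. While the bound holds, all entries of $Y$ and $Y(u)$ lie in $[-2A,2A]$. There, a local step on the $\phi_{a,i}$ contracts distances by $1-\beta$, and $H$ adds an error of at most $2g\beta$. The new error is at most $(1-\beta)2g+2g\beta=2g$.

If $\chi<1$, then $A|v_a(1)|\,|u_a-1|\le2\ell+2g\le3\ell$. Lemma 1 gives $|u_a-1|\le q$.

For the last claim, suppose first that $\chi>0$. Then $\|Y-Y^*\|>\ell$, so strong convexity gives $\|\nabla G(Y)\|>\ell$. Hence $\|\nabla\mathcal F_\lambda\|>\ell-2g>\epsilon$.

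If $\chi=0$, the entries of the third row of $\nabla\mathcal F_\lambda$ sum to $-g$, by (7) and $M\mathbf 1=0$. That row has norm at least $g/\sqrt n=2\epsilon$. ∎

For a row vector $y$, write $\bar y$ for the mean of its entries and $y^\perp=y-\bar y\mathbf 1^\top$. Let $T$ be the close time accumulated so far.

**Lemma 4.** *Up to and including the first iterate with $x_1>X$, if there is one,*
$$x_1\le gT+\ell\qquad\text{and}\qquad\|x^\perp\|\le\ell.$$

*Proof.* Following (7), write $x=y+z$, with both parts initially zero. A local step adds $\beta g(1-\chi)$ to $z_1$ and $\beta g\chi\omega(x_1)$ to $y_1$. Call a nonzero addition to $y_1$ a *push*.

A server step acts on each part and preserves its mean. It multiplies $\|y^\perp\|$ and $\|z^\perp\|$ by at most
$$\max\{1-\alpha/\kappa,\ 1-\theta\}\le1-\nu\alpha.$$

*The part $z$.* By Lemma 3, only local steps from close states add to $z$. Thus $\bar z$ is nondecreasing and $\bar z\le gT/n$.

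Consider $E=\|z^\perp\|-2g(u_1+2)$, which is initially negative. By Lemma 2(a), local steps do not increase $E$. A server step gives $E^+\le(1-\nu\alpha)E+4g\alpha$. Therefore $E\le4g/\nu$, and (6) gives
$$\|z^\perp\|\le(4/\nu+8)g\le r.\tag{8}$$

*The part $y$.* An *episode* begins just before a push, if none is in progress. It ends as soon as $\bar z$ has grown by at least $\ell/2$. Put $R=6\sqrt n\,r$, so that $R\le\ell/16$ by (6).

Consider an episode, and mark its initial values by $\circ$. Assume that $\|(y^\circ)^\perp\|\le r$, as holds for the first episode. Let $m=y_1^\circ+4r$ and $\zeta=\bar z-\bar z^\circ$. We claim that throughout the episode
$$\|y-m\mathbf 1^\top\|\le R.\tag{9}$$
Initially the left side is at most $r+5\sqrt n\,r\le R$, and server steps do not increase it.

Suppose that (9) holds just before a push. At that moment $0\le\zeta<\ell/2$. By (8) and (9),
$$|z_1-z_1^\circ-\zeta|\le2r,\qquad |x_1-x_1^\circ-\zeta|\le R+6r\le2R.$$
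So $|x_1-x_1^\circ|<\ell-r$. Both points lie in ramps, and distinct ramps are at least $\ell-r$ apart. They therefore lie in the same ramp, and $|x_1-x_1^\circ|<r$. The two displayed bounds now give
$$y_1\le y_1^\circ+3r=m-r,\qquad \zeta\le r+2R\le\ell/4.$$
The push has size at most $g\rho\le r$. It moves $y_1$ toward $m$ without passing it, which proves (9).

This argument also shows that no push occurs once $\zeta>\ell/4$. Each step raises $\zeta$ by at most $g$. So in a completed episode, the steps after the first iterate with $\zeta>\ell/4$ raise $\zeta$ by at least $\ell/4-g$. Their close time is at least $\rho^2/4-1$.

By Lemma 2(a), the server steps among them have $\sum\alpha\ge\rho^2/16-3$. By (6) and (9), they reduce $\|y^\perp\|$ from at most $R$ to at most $r$. No pushes occur between episodes, so the assumption $\|(y^\circ)^\perp\|\le r$ holds for every episode by induction.

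*Combining the parts.* By (9), $\bar y$ grows by at most $2R\le\ell/2$ in each episode. In each completed episode, $\bar z$ grows by at least $\ell/2$. Hence $\bar y\le\bar z+\ell/2$ at all times. Also $\|x^\perp\|\le R+r\le\ell/2$. Therefore
$$x_1\le\bar y+\bar z+\|x^\perp\|\le2\bar z+\ell\le gT+\ell.\qquad∎$$

#### Completing the proof

Let
$$T_0=\frac X{2g}=\frac{\Delta}{16n\epsilon^2}.$$
Since $\ell\le X/2$, we have $T_0\ge\rho^2\ge2$. While $T\le T_0$, Lemma 4 rules out a first iterate with $x_1>X$. During this period, Lemmas 3 and 4 give $\|\nabla\mathcal F_\lambda(W)\|>\epsilon$ and
$$\|WM\|\le\kappa(\|Y\|+\|x^\perp\|)\le\kappa(2A+2g+\ell)\le B.$$

Reaching $T>T_0$ takes at least $LT_0/2$ local steps, because $\beta\le2/L$. If $\sigma>0$, Lemma 2(b) shows that it also takes at least
$$\frac{(\gamma-1)(T_0-1)}{C_0q}\ge\frac{\sigma T_0}{4C_0q}$$
server steps. Since $q=96n^3\rho^2D^2\,\epsilon/B$, both bounds have the stated form after decreasing $c$. ∎

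### A.2 Proof of Theorem 2

We include the standard proximal gradient estimate for completeness.

**Lemma 5.** *Let $f=f_1+f_2$, where both parts are differentiable and $\nabla f_1$ is $L$-Lipschitz. Let $0<\eta\le1/(2L)$, and let $W^{k+1}$ minimize*
$$f_2(W)+\frac1{2\eta}\|W-W^k+\eta\nabla f_1(W^k)\|^2.$$
*Then $\min_{1\le k\le K}\|\nabla f(W^k)\|^2\le9(f(W^0)-\inf f)/(\eta K)$.*

*Proof.* Put $\Xi=W^{k+1}-W^k$. Comparing the minimizer with $W^k$ and using the smoothness of $f_1$ gives
$$f(W^k)-f(W^{k+1})\ge\left(\frac1{2\eta}-\frac L2\right)\|\Xi\|^2\ge\frac{\|\Xi\|^2}{4\eta}.$$
Optimality gives $\nabla f(W^{k+1})=\nabla f_1(W^{k+1})-\nabla f_1(W^k)-\Xi/\eta$, which has norm at most $3\|\Xi\|/(2\eta)$. Sum over $k$. ∎

We have $\beta\sigma\le\epsilon/(3B)\le1/3$, so $\alpha\mu_{\max}<1$ and the run is stable. Let $\widetilde M$ have the same eigenvectors and kernel as $M$, with each positive eigenvalue $\mu$ replaced by
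$$\tilde\mu=\frac{\mu}{1-\beta(\mu-\mu_{\min})}.$$
Direct calculation gives
$$I-\alpha M=(I+\beta\widetilde M)^{-1},\qquad \mu\le\tilde\mu\le\tfrac32\mu,\qquad \tilde\mu-\mu\le\beta\sigma\tilde\mu.$$
Thus $U^{k+1}=(U^k-\beta\nabla\mathcal F(U^k))(I+\beta\widetilde M)^{-1}$. This is the iteration of Lemma 5 for
$$f(U)=\mathcal F(U)+\tfrac12\langle U,U\widetilde M\rangle.$$
We have $f\ge\mathcal F_\lambda$, and
$$f(W^0)-\mathcal F_\lambda(W^0)\le\beta\sigma\langle W^0,W^0M\rangle\le\beta\sigma B^2/\mu_{\min}\le\Delta.$$
So the initial gap of $f$ is at most $2\Delta$.

The hypothesis on $K$ implies $K\ge72\Delta/(\beta\epsilon^2)$. By Lemma 5, some $U\in\{U^2,\dots,U^{K+1}\}$ has $\|\nabla f(U)\|\le\epsilon/2$. At that point $\|U\widetilde M\|\le B+\epsilon/2\le3B/2$. Consequently,
$$\|\nabla\mathcal F_\lambda(U)\|\le\epsilon/2+\|U(\widetilde M-M)\|\le\epsilon/2+\beta\sigma\|U\widetilde M\|\le\epsilon.\qquad∎$$

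### A.3 Proof of Theorem 3

Let $m_1,\dots,m_J$ be the distinct positive eigenvalues of $M$. Define $\Gamma:(0,\bar\alpha)^J\to\mathbb R^J$ by
$$\Gamma_i(a)=\prod_{j=1}^J(1-a_jm_i).$$
At the point $a_j=1/m_j$, this map vanishes and its Jacobian is diagonal and nonsingular. By the inverse function theorem, its image contains a cube $[-\eta,\eta]^J$ with $\eta>0$.

Since $|1-\bar\alpha m_i|>1$, there is $N_0=N_0(M,\bar\alpha)$ with $|1-\bar\alpha m_i|^{-N_0}\le\eta$ for all $i$. We can therefore choose $a$ such that
$$(1-\bar\alpha m_i)^{N_0}\,\Gamma_i(a)=\frac1{1+\beta m_i}\qquad(1\le i\le J).$$
Take $N_0$ server steps of size $\bar\alpha$, followed by steps of sizes $a_1,\dots,a_J$. These $N=N_0+J$ steps multiply $W$ by exactly $(I+\beta M)^{-1}$, including on the kernel of $M$.

A local step followed by this block is one iteration of Lemma 5 for $\mathcal F_\lambda$. With $\beta=1/(2L)$, it suffices to use $\lceil18\Delta L/\epsilon^2\rceil$ blocks. ∎

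### A.4 Proof of Theorem 4

Normalize as in Section A.1, and use the unclipped losses
$$F_i(w)=\psi_{1,i}(w(1))+\psi_{2,i}(w(2))$$
with $A=1$. They are $1$-strongly convex and have $D^2$-Lipschitz gradients, where $1\ge\mu_{\min}$ and $D^2\le L$. The minimizer is $W^*=Y(1,1)$, which has norm $\sqrt2$.

From $W^0=0$, the iterates are exactly $Y(u)$, with the reference system started at $(0,0)$. By strong convexity, an $\epsilon$-FOSP satisfies $\|Y(u)-W^*\|\le\epsilon$, so $u$ is $\epsilon$-close. For small $c$ we have $\epsilon\le q_0$. Lemma 2(c) then requires at least $(\gamma-1)/(C_0\epsilon)\ge\sigma/(2C_0\epsilon)$ server steps, which is the stated bound after decreasing $c$. ∎
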